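# THE LIMIT OF SMOOTHING IN OPTIMAL CONTROL OF STATIC ELASTOPLASTICITY WITH HARDENING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control of static plasticity with linear kinematic hardening and an arbitrary convex dissipation density. We determine the strongest optimality system that can be guaranteed for limits of approximate solutions of smoothed optimality systems. In this system, called H-stationarity, the adjoint equation is posed for a composite material whose phases are the limiting elastoplastic tangents. For every pointwise smoothing with symmetric, uniformly elliptic tangents, every H-stationary control is such a limit. We construct a smoothing which has no other limits, and deduce that local minimizers are H-stationary. For von Mises and polyhedral densities we also compute the Bouligand differential of the solution operator and, for distributed controls, the limiting subdifferential of the reduced objective. In the von Mises case H-stationarity coincides with C-stationarity. An example with a polyhedral yield surface shows that no smoothing can guarantee componentwise C-stationarity.

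**Key words.** optimal control, variational inequality of the second kind, elastoplasticity, smoothing, C-stationarity, H-convergence, G-closure

## 1. Introduction

We study a small-strain elastoplastic body $\Omega\subset\mathbb R^3$ which is clamped on a part $\Gamma_D$ of its boundary. Let $\mathbb S$ be the space of symmetric $3\times3$ matrices and $\mathbb Q\subset\mathbb S$ a subspace, usually the trace-free matrices. The displacement $u$ belongs to $V=\{v\in H^1(\Omega;\mathbb R^3):v=0\text{ on }\Gamma_D\}$, and the plastic strain $p$ to $Q=L^2(\Omega;\mathbb Q)$. For a load $\ell\in V'$, the pair $W=(u,p)$ solves the variational inequality (VI) of the second kind

$$a(W,Y-W)+j(q)-j(p)\ge\langle\ell,v-u\rangle\quad\text{for all }Y=(v,q)\in V\times Q,\tag{1.1}$$

where

$$a(W,Y)=\int_\Omega(\varepsilon(u)-p):\mathbb C(\varepsilon(v)-q)+p:\mathbb Hq\,dx,\qquad j(p)=\int_\Omega\psi(x,p)\,dx.$$

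Here $\mathbb C$ and $\mathbb H$ are the elasticity and hardening tensors, and $\psi$ is a convex dissipation density. The von Mises model corresponds to $\psi(p)=\sigma_0|p|$. The Tresca and Drucker–Prager conditions and crystals with any number of slip systems are admitted as well. The control problem is

$$\text{Minimize}\quad\Phi(u)+\tfrac12\|z\|_U^2\quad\text{s.t. (1.1) with }\ell=\ell_0+Bz,\quad z\in U_{ad}.\tag{1.2}$$

It covers volume and boundary controls, with or without constraints.

For the von Mises model, de los Reyes et al. [2016] derived optimality conditions by a Huber-type smoothing of $j$. They found them to be equivalent to the C-stationarity system which Herzog et al. [2012] had obtained by penalizing the dual formulation. They also pointed out that no general scheme was available for rating optimality systems for VIs of the second kind. This raises three questions. Why do the two regularizations agree? Could a third one do better? What replaces C-stationarity for other densities? We answer these questions by means of homogenization theory.

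Eliminating $p$ pointwise gives a Lipschitz stress-strain law $b(x,\cdot):\mathbb S\to\mathbb S$, and (1.1) becomes $F(u)=\ell$. Here, and for a tensor field $A$, we set

$$\langle F(u),v\rangle=\int_\Omega b(x,\varepsilon(u)):\varepsilon(v)\,dx,\qquad\langle L_Aw,v\rangle=\int_\Omega A\varepsilon(w):\varepsilon(v)\,dx.$$

Let $\mathcal T(x,e)$ be the set of *limiting tangents*, that is, of limits of derivatives $b'(x,e_k)$ with $e_k\to e$. Let $G(\mathcal T)$ denote the G-closure of a set $\mathcal T$, which consists of the effective tensors of all fine mixtures of its elements (Section 4). We call $z\in U_{ad}$, with state $u$, **H-stationary** if there are $w\in V$ and a measurable tensor field $A$ such that

$$L_Aw=-\Phi'(u),\tag{1.3a}$$
$$A(x)\in G\big(\mathcal T(x,\varepsilon(u)(x))\big)\quad\text{a.e. in }\Omega,\tag{1.3b}$$
$$(z-B^*w,y-z)_U\ge0\quad\text{for all }y\in U_{ad}.\tag{1.3c}$$

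The material enters only through $b$, so the notion is the same for the primal and the dual formulation.

A *smoothing* is a sequence of $C^1$ laws $b_\gamma\to b$ with symmetric, uniformly elliptic tangents (Definition 2.3). Let $F_\gamma$ be the associated operators. We call $(z_\gamma,u_\gamma,w_\gamma)\in U_{ad}\times V\times V$ *approximate solutions* of the smoothed optimality systems if, for some $\delta_\gamma\to0$ and with $A_\gamma=b_\gamma'(\cdot,\varepsilon(u_\gamma))$,

$$\|F_\gamma(u_\gamma)-\ell_0-Bz_\gamma\|_{V'}\le\delta_\gamma,\tag{1.4a}$$
$$\|L_{A_\gamma}w_\gamma+\Phi'(u_\gamma)\|_{V'}\le\delta_\gamma,\tag{1.4b}$$
$$(z_\gamma-B^*w_\gamma,y-z_\gamma)_U\ge-\delta_\gamma\|y-z_\gamma\|_U\quad\text{for all }y\in U_{ad}.\tag{1.4c}$$

These are the points accepted by a path-following method with a residual stopping test. Under the assumptions of Section 2, we prove the following.

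**Theorem 1.1.**

*(a) Take any smoothing and any H-stationary control $z$, with state $u$ and adjoint state $w$. Then there are approximate solutions with $z_\gamma=z$, $u_\gamma\to u$ and $w_\gamma\rightharpoonup w$ in $V$.*

*(b) There is a smoothing, depending only on $\mathbb C$, $\mathbb H$ and $\psi$, for which every weak accumulation point of the controls $z_\gamma$ of approximate solutions is H-stationary. It is obtained by replacing $\psi(x,\cdot)$ by explicitly defined convex $C^\infty$ functions.*

*(c) Every local minimizer of (1.2) is H-stationary.*

Thus, among the limit sets of all smoothings, there is a smallest one, and (1.3) describes it.

Our second result identifies (1.3) in terms of nonsmooth analysis. Let $S=F^{-1}$ and $\mathcal J(z)=\Phi(S(\ell_0+Bz))+\frac12\|z\|_U^2$. The Bouligand differential $\partial_BS(\ell)$ consists of the weak operator limits of Gâteaux derivatives $S'(\ell_k)$ with $\ell_k\to\ell$ in $V'$. The limiting subdifferential $\partial\mathcal J(z)$ consists of the weak limits of Fréchet subgradients at points $z_k\to z$. We write $\mathcal G(u)$ for the set of measurable fields satisfying (1.3b).

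**Theorem 1.2.** *Suppose in addition that $b$ is conical (Definition 7.1), as it is for von Mises and polyhedral densities.*

*(a) For every $\ell\in V'$ we have $\partial_BS(\ell)=\{L_A^{-1}:A\in\mathcal G(S(\ell))\}$.*

*(b) If $B$ has dense range, then for every $z\in U$ with state $u$,*
$$\partial\mathcal J(z)=\{z+B^*L_A^{-1}\Phi'(u):A\in\mathcal G(u)\}.$$

*(c) Let $B$ have dense range and $U_{ad}=U$. Let $\mathcal J_\gamma$ be any continuous, Gâteaux differentiable functionals converging to $\mathcal J$ uniformly on bounded sets. Then every H-stationary control is the strong limit of points $z_\gamma$ with $\nabla\mathcal J_\gamma(z_\gamma)\to0$.*

Part (c) needs no residual in the state equation, and it also applies to nonlocal regularizations.

For the von Mises model, (1.3) is exactly the system of de los Reyes et al. [2016], and their Huber smoothing has property (b) of Theorem 1.1 (Theorem 8.1). The reason is that the elastic and plastic tangents differ by rank one, so that mixtures stay on the segment between them. At an edge of the yield surface the situation changes. Componentwise C-stationarity is then out of reach for every smoothing, and different smoothings can have different limit sets (Section 9).

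Theorem 1.1 concerns what approximate first-order conditions for smoothed problems can guarantee. It does not say that local minimizers satisfy nothing more. We also have no closed formula for $G(\mathcal T)$ in general, but the smoothing in part (b) does not need one.

We now relate these results to earlier work. In finite dimensions, C-stationarity was introduced by Scheel and Scholtes [2000] and obtained by regularization in Scholtes [2001]. Kanzow and Schwartz [2015] showed the importance of allowing inexact solutions of the subproblems. For von Mises plasticity, Herzog et al. [2013] proved B-stationarity, and strong stationarity for a modified problem with additional controls. Harder and Wachsmuth [2021] proved M-stationarity for a special class of problems in Lebesgue spaces. The limiting normal cone of a complementarity set in $L^2$ gives only weak stationarity, see Mehlitz and Wachsmuth [2018].

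The closest predecessors of Theorem 1.2 are Christof et al. [2018] for a semilinear equation and Rauls and Wachsmuth [2020] for the obstacle problem. Both compute Bouligand differentials and connect them with a regularization limit. In the latter paper a homogenization effect appears in the form of capacitary measures. In our problem the nonsmoothness lies in the principal part of a system and may have arbitrary structure.

Describing generalized derivatives through smooth approximations goes back to Warga [1981]. We also use the classical fact that lamination becomes a linear average in suitable variables, see Backus [1962] and [Milton, 2002, Chapter 9]. Our main new step is to mollify the material law in these variables. The smoothed tangents are then asymptotically laminates of true tangents, and so they add nothing to the G-closure.

Sections 2 and 3 contain the assumptions and tools. Section 4 treats homogenized tangents, and Section 5 constructs the smoothing. Theorems 1.1 and 1.2 are proved in Sections 6 and 7. Sections 8 and 9 compare H-stationarity with C-stationarity.

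**Notation.** $\Pi:\mathbb S\to\mathbb Q$ is the orthogonal projection, and $\|v\|_V=\|\varepsilon(v)\|_{L^2}$. Inequalities between self-adjoint maps refer to their quadratic forms. For a Lipschitz map $g$ in finite dimensions, $\partial_Bg(y)$ is the set of limits of derivatives at points tending to $y$. We omit $x$ in pointwise arguments.

## 2. Standing assumptions

**Assumption 2.1 (Body and material).** *$\Omega$ is a bounded Lipschitz domain, and $\Gamma_D$ is closed with positive surface measure. The tensors $\mathbb C(x)$ and $\mathbb H(x)$ are self-adjoint on $\mathbb S$, measurable and bounded, with $\underline cI\le\mathbb C\le\overline cI$ and $\mathbb H\ge\underline hI$ for positive constants. The function $\psi:\Omega\times\mathbb Q\to[0,\infty]$ is a normal convex integrand with $\psi(x,0)=0$.*

**Assumption 2.2 (Control problem).** *$U$ is a Hilbert space, and $U_{ad}\subset U$ is nonempty, closed and convex. The operator $B:U\to V'$ is linear and compact, $\ell_0\in V'$, and $\Phi:V\to\mathbb R$ is continuously Fréchet differentiable.*

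The problem of de los Reyes et al. [2016] has $U_{ad}=U=L^2(\Omega;\mathbb R^3)\times L^2(\partial\Omega\setminus\Gamma_D;\mathbb R^3)$, with the cost parameters as weights in the norm. In that case $B$ has dense range.

Fix $0<\alpha\le\underline c\,\underline h/(\underline c+\underline h)$ and $\beta\ge\overline c$. Let $\mathcal M$ be the set of self-adjoint maps $A$ on $\mathbb S$ with $\alpha I\le A\le\beta I$.

**Definition 2.3.** *A smoothing is a sequence of Carathéodory maps $b_\gamma:\Omega\times\mathbb S\to\mathbb S$ such that $b_\gamma(\cdot,0)$ is bounded in $L^\infty$ and, for a.e. $x$, the maps $b_\gamma(x,\cdot)$ are $C^1$, have derivatives in $\mathcal M$, and converge pointwise to $b(x,\cdot)$.*

This covers smooth convex approximations of $\psi$ as well as smoothed penalty methods for the dual formulation.

## 3. Known results

For a self-adjoint positive definite $M$ on $\mathbb Q$, let $R_M=(M+\partial\psi)^{-1}$. This resolvent is the gradient of the conjugate of $q\mapsto\psi(q)+\frac12q:Mq$. It is measurable in $x$ and Lipschitz in its argument, with $R_M(0)=0$. Wherever its derivative exists, it is self-adjoint and satisfies $0\le R_M'\le M^{-1}$.

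Put $N=\Pi(\mathbb C+\mathbb H)|_{\mathbb Q}$. Minimizing the energy of (1.1) pointwise in $p$ gives

$$p=R_N(\Pi\mathbb Ce),\qquad b(e)=\mathbb C(e-p),\qquad\varrho:=\Pi\mathbb Ce-Np\in\partial\psi(p).\tag{3.1}$$

Since $\Pi\mathbb C$ is onto $\mathbb Q$, the map $b$ is differentiable at $e$ exactly when $R_N$ is differentiable at $\Pi\mathbb Ce$. In that case

$$\alpha I\le\mathbb C-\mathbb CN^{-1}\Pi\mathbb C\le b'(e)=\mathbb C-\mathbb CR_N'(\Pi\mathbb Ce)\,\Pi\mathbb C\le\mathbb C.\tag{3.2}$$

The first inequality holds because the quadratic form on its right is $\min_q[(e-q):\mathbb C(e-q)+q:\mathbb Hq]$. By Korn's inequality and the Browder–Minty theorem, $F$ and $F_\gamma$ have inverses $S$ and $S_\gamma$ with Lipschitz constant $1/\alpha$.

**Lemma 3.1.** *For any smoothing, $F_\gamma(u_\gamma)\to\ell$ in $V'$ implies $u_\gamma\to S(\ell)$ in $V$. The smoothed reduced objectives $\mathcal J_\gamma$ converge to $\mathcal J$ uniformly on bounded sets. They are continuous and Gâteaux differentiable, with $\nabla\mathcal J_\gamma(z_\gamma)=z_\gamma-B^*w_\gamma$, where $u_\gamma,w_\gamma$ solve (1.4a) and (1.4b) with zero residual.*

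*Proof.* Let $u=S(\ell)$. Dominated convergence gives $F_\gamma(u)\to\ell$, so $\alpha\|u_\gamma-u\|\le\|F_\gamma(u_\gamma)-F_\gamma(u)\|\to0$. Uniform convergence follows from this and the compactness of $B$. Finally, for $A=b_\gamma'(\varepsilon(u))$ and $v\in V$,
$$\alpha\|S_\gamma(F_\gamma(u)+tL_Av)-u-tv\|\le\|F_\gamma(u)+tL_Av-F_\gamma(u+tv)\|=o(t).$$
Hence $S_\gamma'=L_A^{-1}$, and the chain rule applies. □

Next we recall H-convergence. Let $\omega$ be a bounded open set and $A_k,A\in L^\infty(\omega;\mathcal M)$. We write $A_k\xrightarrow{H}A$ if, for every load, the solutions of the Dirichlet problems of linear elasticity and their stresses converge weakly. We use the following standard facts, see Francfort and Murat [1986], Jikov et al. [1994] and [Allaire, 2002, Chapters 1 and 2].

- **(H1)** H-convergence is induced by a metric in which $L^\infty(\omega;\mathcal M)$ is compact.
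- **(H2)** It is inherited by open subsets, and it is invariant under translations and dilations.
- **(H3)** Suppose $A_k\xrightarrow{H}A$, $v_k\rightharpoonup v$ in $H^1$, and $\operatorname{div}(A_k\varepsilon(v_k))$ converges strongly in $H^{-1}$. Then $A_k\varepsilon(v_k)\rightharpoonup A\varepsilon(v)$ in $L^2$.
- **(H4)** Bounds $A_-\le A_k\le A_+$ by constant positive definite tensors pass to the H-limit.
- **(H5)** Let $\xi$ be a unit vector and $\mathbb S_\xi=\{c\otimes\xi+\xi\otimes c:c\in\mathbb R^3\}$. Periodic layers with normal $\xi$, tensors $A_i$ and volume fractions $t_i$ H-converge to a constant tensor $A$, the *laminate*, as the period tends to zero. If $e_i-e\in\mathbb S_\xi$, $\sum t_ie_i=e$, and $(A_ie_i)\xi$ is independent of $i$, then $Ae=\sum t_iA_ie_i$.
- **(H6)** If $A_k\xrightarrow{H}A$ and $\tilde A_k-A_k\to0$ in measure, then $\tilde A_k\xrightarrow{H}A$.

We need (H6) only on Lipschitz domains. There it follows from the uniform $W^{1,s}$ estimate, $s>2$, for the solutions $v_k$ with a bounded load (see Herzog et al. [2011]), since $\alpha\|\varepsilon(\tilde v_k-v_k)\|_{L^2}\le\|(\tilde A_k-A_k)\varepsilon(v_k)\|_{L^2}$. From (H3) we get

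$$A_k\xrightarrow{H}A,\quad\ell_k\to\ell\text{ in }V'\quad\Longrightarrow\quad L_{A_k}^{-1}\ell_k\rightharpoonup L_A^{-1}\ell\text{ in }V.\tag{3.3}$$

The next result is [Alberti, 1991, Theorem 1], applied to each row.

**Theorem 3.2.** *For $e\in L^2(\Omega;\mathbb S)$ and $\eta\in(0,1)$ there is $v\in H_0^1(\Omega;\mathbb R^3)$ with $|\{\varepsilon(v)\ne e\}|\le\eta$ and $\|v\|_V\le c\,\eta^{-1/2}\|e\|_{L^2}$, where $c$ depends only on $\Omega$.*

We also need a familiar consequence of the variational principle of Ekeland [1974].

**Lemma 3.3.** *Let $X_{ad}$ be a closed convex subset of a Hilbert space $X$. Let $f_\gamma:X\to\mathbb R$ be continuous and Gâteaux differentiable, with $f_\gamma\to f$ uniformly on bounded sets. Suppose that $z\in X_{ad}$ and $\zeta\in X$ satisfy*
$$f(y)\ge f(z)+(\zeta,y-z)-o(\|y-z\|),\qquad y\in X_{ad}.$$
*Then there are $z_\gamma\to z$ in $X_{ad}$ and $\delta_\gamma\to0$ with*
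$$(\nabla f_\gamma(z_\gamma)-\zeta,y-z_\gamma)\ge-\delta_\gamma\|y-z_\gamma\|\quad\text{for all }y\in X_{ad}.$$
*For $X_{ad}=X$ this means $(z_\gamma,\nabla f_\gamma(z_\gamma))\to(z,\zeta)$, and this conclusion extends to strong limits of such pairs $(z,\zeta)$.*

*Proof.* We may assume $\zeta=0$. Given $\delta>0$, choose $\rho\in(0,\delta)$ such that $f\ge f(z)-\delta\rho/4$ on $X_\rho=\{y\in X_{ad}:\|y-z\|\le\rho\}$. For large $\gamma$ we have $f_\gamma(z)\le\inf_{X_\rho}f_\gamma+\delta\rho/2$. Ekeland's principle gives $z_\gamma$ with $\|z_\gamma-z\|\le\rho/2$ which minimizes $f_\gamma+\delta\|\cdot-z_\gamma\|$ on $X_\rho$. Differentiating along segments gives the inequality with $\delta$ in place of $\delta_\gamma$. Both assertions follow by diagonal arguments. □

## 4. Homogenized tangents

Let $\mathfrak K$ be the set of nonempty compact subsets of $\mathcal M$. It is a compact metric space under the Hausdorff distance. For $\mathcal T\in\mathfrak K$ we define $G(\mathcal T)$ as the set of constant tensors which are H-limits, on the unit cube $\omega_1$, of fields with values in $\mathcal T$.

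For $u\in V$ put $\mathcal T_u(x)=\mathcal T(x,\varepsilon(u)(x))$. This map is measurable. Indeed, the set where $b'(x,e)$ exists is product measurable, and
$$\operatorname{dist}(A,\mathcal T_u(x))=\lim_{n\to\infty}\inf\{|b'(x,e)-A|:|e-\varepsilon(u)(x)|<1/n\}$$
is measurable by the projection theorem. For this theorem and the measurable selections used below we refer to [Castaing and Valadier, 1977, Chapter III].

The following is an $x$-dependent form of the local representation of G-closures, cf. Raitums [2001].

**Proposition 4.1.** *Let $\mathcal T:\Omega\to\mathfrak K$ be measurable. A field $A\in L^\infty(\Omega;\mathcal M)$ is an H-limit of measurable selections of $\mathcal T$ if and only if $A(x)\in G(\mathcal T(x))$ a.e. In particular, $\mathcal G(u)$ is H-closed.*

*Proof.* Let $A_k\xrightarrow{H}A$ be selections of $\mathcal T$. Almost every $x_0$ is a Lebesgue point of $(A,\mathcal T)$, since this map takes values in a compact metric space. For such a point, $A(x_0+\cdot/n)\to A(x_0)$ and $\mathcal T(x_0+\cdot/n)\to\mathcal T(x_0)$ in measure on $\omega_1$. By (H1), (H2) and (H6), we can choose $k(n)$ with $A_{k(n)}(x_0+\cdot/n)\xrightarrow{H}A(x_0)$. Replace the values of these fields by nearest points in $\mathcal T(x_0)$. By (H6) the limit does not change, so $A(x_0)\in G(\mathcal T(x_0))$.

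Conversely, let $A(x)\in G(\mathcal T(x))$ outside a null set. In each dyadic cube of side $2^{-n}$ contained in $\Omega$, choose a point $x_i$ outside this null set. Choose it so that the mean distance of $(A,\mathcal T)$ from $(A(x_i),\mathcal T(x_i))$ on the cube is at most its average over all choices of $x_i$. Let $(A^n,\mathcal T^n)$ be the resulting piecewise constant map, extended by $(\alpha I,\{\alpha I\})$ to the rest of $\Omega$. By Lebesgue's differentiation theorem, $(A^n,\mathcal T^n)\to(A,\mathcal T)$ in measure.

On each cube, $A^n$ is an H-limit of selections of $\mathcal T^n$. By (H1) and (H2) these sequences can be joined to one on $\Omega$. So there is a selection $\tilde A_n$ of $\mathcal T^n$ within H-distance $1/n$ of $A^n$. Then $\tilde A_n\xrightarrow{H}A$, and $\operatorname{dist}(\tilde A_n,\mathcal T)\to0$ in measure. Passing to nearest points in $\mathcal T(x)$ and using (H6) finishes the proof. □

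**Corollary 4.2.** *If $u_k\to u$ in $V$, $A_k\in\mathcal G(u_k)$ and $A_k\xrightarrow{H}A$, then $A\in\mathcal G(u)$.*

*Proof.* By Proposition 4.1 we may assume that $A_k$ is a selection of $\mathcal T_{u_k}$. Along a subsequence, $\varepsilon(u_k)\to\varepsilon(u)$ a.e. Since $\mathcal T(x,\cdot)$ has a closed graph, $\operatorname{dist}(A_k,\mathcal T_u)\to0$ a.e. Now pass to nearest points and apply (H6) and Proposition 4.1. □

## 5. The laminate smoothing

Mollifying $b$ would produce arithmetic means of tangents, which need not be effective tensors of mixtures. We therefore mollify a particular resolvent instead.

Fix a unit vector $\xi$. Let $P$ be the projection of $\mathbb S$ onto $\mathbb S_\xi$ which is orthogonal for the inner product $e:\mathbb Ce'$. Then $\mathbb CP$ is self-adjoint and $0\le\mathbb CP\le\mathbb C$. Define

$$E=\Pi\mathbb CP|_{\mathbb Q}\ge0,\qquad M=N-E=\Pi\big(\mathbb H+\mathbb C(I-P)\big)|_{\mathbb Q}\ge\underline hI.\tag{5.1}$$

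The inclusion $s\in Np+\partial\psi(p)$ is equivalent to $s-Ep\in Mp+\partial\psi(p)$. Consequently, the Lipschitz maps
$$\Xi(y)=y+ER_M(y)\qquad\text{and}\qquad s\mapsto s-ER_N(s)$$
are inverse to each other, and $R_M=R_N\circ\Xi$. We put $y(e)=\Xi^{-1}(\Pi\mathbb Ce)$. The plastic strain in (3.1) then satisfies

$$p=R_M(y(e)),\qquad y(e)=\Pi\mathbb Ce-Ep.\tag{5.2}$$

For a self-adjoint $D$ on $\mathbb Q$ with $0\le D\le M^{-1}$, define the tensor $\mathcal A(D)$ by

$$\mathcal A(D)e=\mathbb C(e-r),\qquad r=D(\Pi\mathbb Ce-Er).\tag{5.3}$$

This determines $r$ uniquely. Indeed, $r=-DEr$ implies $r:Er=-Er:DEr\le0$, hence $Er=0$ and $r=0$. It follows that $\mathcal A$ is continuous.

**Lemma 5.1.** *For every $e\in\mathbb S$ we have $\mathcal T(e)=\mathcal A\big(\partial_BR_M(y(e))\big)$ and*
$$\mathcal L(e):=\mathcal A\big(\operatorname{conv}\partial_BR_M(y(e))\big)\subset G(\mathcal T(e)).$$

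*Proof.* If a bi-Lipschitz map of $\mathbb Q$ is differentiable at a point, its inverse is differentiable at the image point. Hence $R_M$ is differentiable at $y(e)$ exactly when $R_N$ is differentiable at $\Pi\mathbb Ce$. In that case, differentiating (5.2) gives

$$b'(e)=\mathcal A\big(R_M'(y(e))\big).\tag{5.4}$$

The map $e\mapsto y(e)$ is continuous and open, so the first assertion follows.

Now let $D=\sum t_iD_i$ be a convex combination of elements of $\partial_BR_M(y(e))$. We show that $\mathcal A(D)$ is the laminate of the tensors $\mathcal A(D_i)$ with normal $\xi$ and fractions $t_i$. Given $d\in\mathbb S$, let $r$ solve (5.3) with $d$ in place of $e$, and set
$$s=\Pi\mathbb Cd-Er,\qquad r_i=D_is,\qquad d_i=d+P(r_i-r).$$
Then $\sum t_ir_i=r$. Therefore $\sum t_id_i=d$, and $d_i-d\in\mathbb S_\xi$. Moreover $\Pi\mathbb Cd_i-Er_i=s$, so that
$$\mathcal A(D_i)d_i=\mathbb C(d_i-r_i)=\mathbb C(d-r)-\mathbb C(I-P)(r_i-r).$$
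The last term is orthogonal to $\mathbb S_\xi$, so it annihilates $\xi$. Its weighted mean is zero. By (H5), the laminate maps $d$ to $\mathbb C(d-r)=\mathcal A(D)d$. □

For $\gamma\ge2$, let $\phi_\gamma$ be a smooth probability density on $\mathbb Q$ supported in the ball of radius $1/\gamma$. Define

$$R_\gamma(y)=\Big(1-\frac2\gamma\Big)(R_M*\phi_\gamma)(y)+\frac1\gamma M^{-1}y,\qquad h_\gamma=R_\gamma^{-1}-M.\tag{5.5}$$

The map $R_\gamma$ is a smooth gradient with $\gamma^{-1}M^{-1}\le R_\gamma'\le(1-\gamma^{-1})M^{-1}$. Hence it is a diffeomorphism, and $h_\gamma=\nabla\psi_\gamma$ for a $C^\infty$ function with $(\gamma-1)^{-1}M\le\psi_\gamma''\le(\gamma-1)M$. The regularized state equation is
$$a(W,Y)+\int_\Omega h_\gamma(x,p):q\,dx=\langle\ell,v\rangle\quad\text{for all }Y=(v,q)\in V\times Q.$$
Its stress law $b_\gamma$ is given by (3.1) with $\psi_\gamma$ in place of $\psi$. We call it the *laminate smoothing*.

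**Lemma 5.2.** *The sequence $b_\gamma$ is a smoothing, and*

$$|b_\gamma(e)-b(e)|\le c\,(1+|e|)/\gamma\tag{5.6}$$

*with $c$ independent of $x$ and $\psi$. Furthermore, for a.e. $x$,*

$$e_\gamma\to e\quad\Longrightarrow\quad\operatorname{dist}\big(b_\gamma'(x,e_\gamma),\mathcal L(x,e)\big)\to0.\tag{5.7}$$

*Proof.* Formulas (3.2), (5.2) and (5.4) use only convexity. They therefore hold for $\psi_\gamma$, whose resolvent with respect to $M$ is $R_\gamma$. In particular $b_\gamma$ is smooth, with $b_\gamma'\in\mathcal M$.

Let $\Xi_\gamma$ and $y_\gamma(\cdot)$ be the maps corresponding to $\Xi$ and $y(\cdot)$. The inverses $\Xi_\gamma^{-1}=I-E(N+h_\gamma)^{-1}$ are uniformly Lipschitz, and $|R_\gamma(y)-R_M(y)|\le c(1+|y|)/\gamma$. Since $\Xi_\gamma(y_\gamma(e))=\Xi(y(e))$, we get
$$|y_\gamma(e)-y(e)|\le c\,|\Xi(y(e))-\Xi_\gamma(y(e))|\le c\,(1+|e|)/\gamma.$$
Together with (5.2) this proves (5.6).

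If $e_\gamma\to e$, then $y_\gamma(e_\gamma)\to y(e)$. Up to $O(1/\gamma)$, the derivative $R_\gamma'(y_\gamma(e_\gamma))$ is an average of $R_M'$ over a ball shrinking to $y(e)$. Its distance from $\operatorname{conv}\partial_BR_M(y(e))$ thus tends to zero. Now (5.4) and the continuity of $\mathcal A$ give (5.7). □

## 6. Optimality system

We begin with the passage to the limit in the adjoint equation.

**Proposition 6.1.** *Let a smoothing satisfy (5.7). Suppose that $u_\gamma\to u$ in $V$ and that (1.4b) holds with $\delta_\gamma\to0$. Then, along a subsequence, $w_\gamma\rightharpoonup-L_A^{-1}\Phi'(u)$ for some $A\in\mathcal G(u)$.*

*Proof.* Choose a subsequence with $\varepsilon(u_\gamma)\to\varepsilon(u)$ a.e. and $A_\gamma\xrightarrow{H}A$. The compact-valued map $x\mapsto\mathcal L(x,\varepsilon(u)(x))$ is measurable, by the argument given for $\mathcal T_u$. Let $\tilde A_\gamma(x)$ be a measurable choice of a point in this set nearest to $A_\gamma(x)$. By (5.7) and (H6), $\tilde A_\gamma\xrightarrow{H}A$. Lemma 5.1 gives $\tilde A_\gamma\in\mathcal G(u)$, and this set is H-closed. The convergence of $w_\gamma$ follows from (3.3). □

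The next lemma shows that no smoothing can avoid any pattern of limiting tangents.

**Lemma 6.2.** *Take any smoothing, any $u,w\in V$, and a measurable selection $A$ of $\mathcal T_u$. Then there are $u_\gamma\to u$ in $V$ with*
$$b_\gamma'(\cdot,\varepsilon(u_\gamma))\,\varepsilon(w)\to A\varepsilon(w)\quad\text{in }L^2(\Omega;\mathbb S).$$

*Proof.* Write $e=\varepsilon(u)$ and $d=\varepsilon(w)$, and define
$$m_\gamma(x)=\min_{e'\in\mathbb S}\Big\{|e'-e(x)|+\big|\big(b_\gamma'(x,e')-A(x)\big)d(x)\big|\Big\}.$$
For a.e. $x$, the functions $f_\gamma=b_\gamma(x,\cdot):d(x)$ are equi-Lipschitz and converge to $f=b(x,\cdot):d(x)$ locally uniformly. Their gradients are $b_\gamma'(x,\cdot)d(x)$. By the definition of $\mathcal T$, the pair $(e(x),A(x)d(x))$ is a limit of pairs $(e',\nabla f(e'))$. Lemma 3.3 therefore gives $m_\gamma(x)\to0$. Since $m_\gamma\le\beta|d|$, we have $m_\gamma\to0$ in $L^2(\Omega)$.

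Let $e_\gamma(x)$ be a measurable minimizer. Apply Theorem 3.2 to $e_\gamma-e$ with $\eta_\gamma=\|m_\gamma\|_{L^2}+1/\gamma$, for large $\gamma$. We obtain $v_\gamma$ with $\|v_\gamma\|_V\le c\,\eta_\gamma^{1/2}$ such that $u_\gamma=u+v_\gamma$ has strain $e_\gamma$ outside a set $O_\gamma$ of measure at most $\eta_\gamma$. Then
$$\big\|\big(b_\gamma'(\varepsilon(u_\gamma))-A\big)d\big\|_{L^2}\le\|m_\gamma\|_{L^2}+\beta\|d\|_{L^2(O_\gamma)}\to0.\qquad\square$$

**Proof of Theorem 1.1.**

*Step 1. Assertion (a).* Let $(z,u,w,A)$ satisfy (1.3). By Proposition 4.1 there are selections $A^n$ of $\mathcal T_u$ with $A^n\xrightarrow{H}A$. By (3.3), $w^n=-L_{A^n}^{-1}\Phi'(u)\rightharpoonup w$. Compactness gives $B^*w^n\to B^*w$. Hence $(z,w^n)$ satisfies (1.4c) with the tolerance $\|B^*(w^n-w)\|\to0$.

For fixed $n$, apply Lemma 6.2 to $u$, $w^n$ and $A^n$. It yields $u_\gamma^n\to u$ such that the residuals of $(z,u_\gamma^n,w^n)$ in (1.4a) and (1.4b) tend to zero as $\gamma\to\infty$. Letting $n=n(\gamma)$ tend to infinity slowly enough proves (a).

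*Step 2. Assertion (b).* Use the laminate smoothing, and let $z_\gamma\rightharpoonup z$ along a subsequence. Then $z\in U_{ad}$ and $Bz_\gamma\to Bz$. By Lemma 3.1, $u_\gamma$ converges to the state $u$ of $z$. Proposition 6.1 gives a further subsequence with $w_\gamma\rightharpoonup w$, where $w$ satisfies (1.3a) and (1.3b). Since $B^*w_\gamma\to B^*w$ and the norm is weakly lower semicontinuous, (1.4c) implies (1.3c).

*Step 3. Assertion (c).* At a local minimizer $z$, apply Lemma 3.3 with $\zeta=0$ to the objectives $\mathcal J_\gamma$ of the laminate smoothing. By Lemma 3.1 this gives approximate solutions with $z_\gamma\to z$. Now apply (b). □

Step 2 uses only (5.7). So every smoothing with this property has exactly the H-stationary controls as its limits.

## 7. Generalized derivatives of the solution operator

**Definition 7.1.** *The law $b$ is conical if the following holds for a.e. $x$ and every $e$. The map $b(x,\cdot)$ is directionally differentiable at $e$, and every $A\in\mathcal T(x,e)$ has a selecting direction $d\in\mathbb S$, meaning that*
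$$\mathcal T(x,e+td')\to\{A\}\quad\text{as }t\searrow0,\ d'\to d.$$

If $\psi$ is polyhedral, then $b$ is piecewise affine and hence conical: take $d$ pointing into the interior of a cell on which $b'=A$. The von Mises law is treated in Theorem 8.1.

In this section $b$ is conical. By dominated convergence, $F$ is then directionally differentiable.

Every selection $A$ of $\mathcal T_u$ has a measurable field $d$ of selecting directions with $|d|\le1$. To see this, let $O$ range over a countable base of open balls in $\mathbb S$. Let $X_{m,n,O}$ be the set of $x$ such that $|b'(x,\varepsilon(u)(x)+td')-A(x)|\le1/m$ at all points of differentiability with $0<t<1/n$ and $d'\in O$. It is measurable by the projection theorem. The admissible pairs $(x,d)$ form the measurable set $\bigcap_m\bigcup_{n,O}X_{m,n,O}\times O$. Aumann's selection theorem gives $d$, and we may rescale it. By Theorem 3.2, for each $\eta\in(0,1)$ there are $v\in V$ and $\Omega_\eta\subset\Omega$ with

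$$|\Omega\setminus\Omega_\eta|\le\eta,\qquad\varepsilon(v)(x)\text{ selects }A(x)\text{ for a.e. }x\in\Omega_\eta.\tag{7.1}$$

**Lemma 7.2.** *If $S$ is Gâteaux differentiable at $\ell$ and $u=S(\ell)$, then $S'(\ell)=L_A^{-1}$ for every measurable selection $A$ of $\mathcal T_u$.*

*Proof.* The chain rule gives $S'(\ell)F'(u;v)=v$. Since $F$ is Lipschitz, $S'(\ell)$ is injective. Hence $\Lambda=F'(u;\cdot)$ is linear and $S'(\ell)=\Lambda^{-1}$.

Take $v$ from (7.1) and $\varphi\in V$. For every $s>0$, the functional $\Lambda\varphi=s^{-1}(\Lambda(v+s\varphi)-\Lambda v)$ is represented by the stress field
$$s^{-1}\big[b'(\varepsilon(u);\varepsilon(v)+s\varepsilon(\varphi))-b'(\varepsilon(u);\varepsilon(v))\big].$$
This field is bounded by $\beta|\varepsilon(\varphi)|$. On $\Omega_\eta$ it tends to $A\varepsilon(\varphi)$ as $s\searrow0$. Indeed, the Lipschitz constant of $e'\mapsto b(e')-Ae'$ on the ball with center $\varepsilon(u)+t\varepsilon(v)$ and radius $t\delta$ tends to zero as $t,\delta\searrow0$. Thus
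$$\|\Lambda\varphi-L_A\varphi\|_{V'}\le2\beta\|\varepsilon(\varphi)\|_{L^2(\Omega\setminus\Omega_\eta)}.$$
Now let $\eta\to0$. □

**Lemma 7.3.** *Let $u=S(\ell)$. Let $X$ be a Hilbert space, $T:X\to V'$ a bounded linear operator with dense range, and $\mathcal D\subset X$ a dense set. Suppose that a field $A_h\in\mathcal G(S(\ell+Th))$ is given for each $h\in\mathcal D$. Then for every $A\in\mathcal G(u)$ there are $h_k\in\mathcal D$ with $h_k\to0$ and $A_{h_k}\xrightarrow{H}A$.*

*Proof.* By Proposition 4.1 and a diagonal argument, we may assume that $A$ is a selection of $\mathcal T_u$. Take $v$ from (7.1). Choose $g_k\in X$ with $Tg_k\to F'(u;v)$. Then choose $t_k\searrow0$ with $t_kg_k\to0$, and $h_k\in\mathcal D$ with $\|h_k-t_kg_k\|\le t_k/k$. The states $u_k=S(\ell+Th_k)$ satisfy
$$\alpha\|u_k-u-t_kv\|\le\|F(u)+Th_k-F(u+t_kv)\|=o(t_k).$$
Along a subsequence, $\varepsilon(u_k)=\varepsilon(u)+t_kd_k$ with $d_k\to\varepsilon(v)$ a.e. Hence $\mathcal T_{u_k}(x)\to\{A(x)\}$ a.e. in $\Omega_\eta$. By (H4), applied with the bounds $A(x)\pm\delta I$, also $A_{h_k}\to A$ a.e. in $\Omega_\eta$. A diagonal sequence for $\eta\to0$ converges in measure on $\Omega$, and (H6) applies. □

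**Proof of Theorem 1.2.**

*Step 1. Assertion (a).* The inclusion "$\subset$" follows from Lemma 7.2, (H1), Corollary 4.2 and (3.3). The points of Gâteaux differentiability of the Lipschitz map $S$ are dense in $V'$, see [Mignot, 1976, Théorème 1.2]. So "$\supset$" follows from Lemmas 7.2 and 7.3, with $X=V'$ and $T=I$.

*Step 2. Assertion (b).* Let $\zeta$ be a Fréchet subgradient of $\mathcal J$ at $z$. Lemma 3.3 for the laminate smoothing and Proposition 6.1 give

$$\zeta=z+B^*L_A^{-1}\Phi'(u)\quad\text{for some }A\in\mathcal G(u).\tag{7.2}$$

By (H1), Corollary 4.2 and (3.3), this representation extends to all $\zeta\in\partial\mathcal J(z)$.

For the converse, let $\mathcal D$ be the set of $h\in U$ such that $\mathcal J$ has a Fréchet subgradient $\zeta_h$ at $z+h$. It is dense because $\mathcal J$ is continuous and $U$ is a Hilbert space, see [Mordukhovich, 2006, Section 2.3]. Let $A_h$ represent $\zeta_h$ as in (7.2). Given $A\in\mathcal G(u)$, apply Lemma 7.3 with $T=B$. By (3.3) and the compactness of $B^*$,
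$$z+h_k\to z\quad\text{and}\quad\zeta_{h_k}\to z+B^*L_A^{-1}\Phi'(u)\quad\text{strongly in }U.$$

*Step 3. Assertion (c).* For an H-stationary $z$, Step 2 shows that $(z,0)$ is a strong limit of pairs of points and Fréchet subgradients. Apply Lemma 3.3. □

## 8. Relation to C-stationarity

We first express (1.3) in primal variables. By (3.2) and (H4), each $A\in G(\mathcal T(e))$ has the form
$$A=\mathbb C-\mathbb C\Theta\Pi\mathbb C$$
with a unique self-adjoint $\Theta$ on $\mathbb Q$ satisfying $0\le\Theta\le N^{-1}$. We call such $\Theta$ *admissible* at $e$. Set $r=\Theta\Pi\mathbb C\varepsilon(w)$ and $\pi=\Pi\mathbb C\varepsilon(w)-Nr$. Then (1.3a) and (1.3b) are equivalent to

$$a(Y,(w,r))+\int_\Omega\pi:q\,dx=-\langle\Phi'(u),v\rangle\quad\text{for all }Y=(v,q)\in V\times Q,\tag{8.1}$$
$$r=\Theta(Nr+\pi)\quad\text{a.e., for a measurable admissible }\Theta.\tag{8.2}$$

Since $\Theta N\Theta\le\Theta$, condition (8.2) implies $r:\pi\ge0$ a.e., whatever the density $\psi$.

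**Theorem 8.1.** *Let $\psi(p)=\sigma_0|p|$ with $\sigma_0>0$. Then $b$ is conical, and (8.2) is equivalent to the existence of $\vartheta\in L^2(\Omega)$ with*

$$\pi:p=0,\qquad\sigma_0r=|p|\pi+\vartheta\varrho,\qquad\vartheta\,\varrho:\pi\ge0,\qquad\vartheta=0\text{ where }|\varrho|<\sigma_0\tag{8.3}$$

*a.e. in $\Omega$. Moreover, the Huber-type smoothing of de los Reyes et al. [2016] satisfies (5.7).*

Conditions (8.3) are those of [de los Reyes et al., 2016, Theorem 1.1], which are shown there to be equivalent to C-stationarity.

*Proof.* Put $n=\varrho/\sigma_0$. There are three cases.

If $|\varrho|<\sigma_0$, then $R_N$ vanishes locally. So $\Theta=0$, and both conditions say $r=0$.

If $p\ne0$, then $R_N$ is smooth locally, and
$$\Theta=R_N'=\big(N+\sigma_0|p|^{-1}(I-n\otimes n)\big)^{-1}.$$
Thus (8.2) says $|p|\pi=\sigma_0r-(n:r)\varrho$, which is (8.3) with $\vartheta=n:r$.

If $p=0$ and $|\varrho|=\sigma_0$, the derivatives from the two sides of the sphere $|s|=\sigma_0$ tend to $0$ and to $\Theta_1=n\otimes n/\kappa$, where $\kappa=n:Nn$. These limits are selected by the directions with $n:\mathbb Cd<0$ and $n:\mathbb Cd>0$. Directional derivatives exist for such $d$, and hence for all $d$ by Lipschitz continuity. So $b$ is conical.

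In this third case, (H4) shows that an admissible $\Theta$ lies between $0$ and $\Theta_1$. As $\Theta_1$ has rank one, $\Theta=t\Theta_1$ with $t\in[0,1]$. Every such $t$ occurs, because $\mathcal L(e)$ is connected and contains both endpoints. Now (8.2) says that $r=\vartheta n$ and $(1-t)\kappa\vartheta=t\,n:\pi$. This can be solved for $t\in[0,1]$, measurably in $x$, exactly when $\vartheta\,n:\pi\ge0$.

The Huber-type smoothing replaces $\partial\psi$ by a monotone radial $C^1$ map $\hat h_\gamma$. It equals $\gamma p$ for $\gamma|p|\le\sigma_0-1/(2\gamma)$, and $\sigma_0p/|p|$ for $\gamma|p|\ge\sigma_0+1/(2\gamma)$. Its potentials converge uniformly to $\psi$, so it defines a smoothing. If $e_\gamma\to e$, then $p_\gamma\to p$ and $\hat h_\gamma(p_\gamma)\to\varrho$. The tangent corresponds to $\Theta_\gamma=(N+\hat h_\gamma'(p_\gamma))^{-1}$.

In the first case, $\Theta_\gamma=(N+\gamma I)^{-1}$ for large $\gamma$, which tends to zero. In the second, $\hat h_\gamma=\nabla\psi$ near $p$. In the third, $n_\gamma=p_\gamma/|p_\gamma|\to n$ and
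$$\hat h_\gamma'(p_\gamma)\ge\frac{|\hat h_\gamma(p_\gamma)|}{|p_\gamma|}(I-n_\gamma\otimes n_\gamma),$$
where the scalar factor tends to infinity. So all accumulation points of $\Theta_\gamma$ lie between $0$ and $\Theta_1$. This proves (5.7). □

For the problem of de los Reyes et al. [2016], three properties of a control are therefore equivalent: it is C-stationary; it satisfies $0\in\partial\mathcal J(z)$; and it is a limit of points at which the gradients of the Huber objectives tend to zero.

Next let $\psi$ be polyhedral and independent of $x$. For $\varrho\in\partial\psi(p)$, let $K=\{q:\psi'(p;q)=\varrho:q\}$ be the critical cone and $K_0=K\cap(-K)$. We do not require the active yield constraints to be linearly independent.

**Proposition 8.2.** *For polyhedral $\psi$, condition (8.2) implies*

$$r\in\operatorname{span}K,\qquad\pi\perp K_0,\qquad r:\pi\ge0.\tag{8.4}$$

*Conversely, let $(p,\varrho)$ and a pair $(r,\pi)$ satisfy (8.4) with $r:\pi>0$. Then there are constant tensors $\mathbb C,\mathbb H$ for which this pair satisfies (8.2) at any strain producing $(p,\varrho)$.*

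*Proof.* Near $(p,\varrho)$, the graph of $\partial\psi$ is a translate of the graph of the normal cone map of $K$. So, for any positive definite $M$, the resolvent $R_M$ is locally a translate of the $M$-orthogonal projection onto $K$, composed with $M^{-1}$. Its limiting derivatives are the maps $D_\Sigma^M$, where $\Sigma$ runs through all faces of $K$. They are defined by $D_\Sigma^Ms\in\operatorname{span}\Sigma$ and $MD_\Sigma^Ms-s\perp\Sigma$, and they satisfy $D_{K_0}^M\le D_\Sigma^M\le D_K^M$.

By (H4), an admissible $\Theta$ lies between $D_{K_0}^N$ and $D_K^N$. Its range is thus contained in $\operatorname{span}K$. For $q\in K_0$, both bounds map $Nq$ to $q$, and hence so does $\Theta$. Therefore $\pi:q=(Nr+\pi):(q-\Theta Nq)=0$. This proves (8.4).

For the converse, choose a self-adjoint positive definite $M$ with $Mr=\pi$. It has the form (5.1) for $\mathbb C=\delta I$, with $\delta$ small, and a suitable positive definite $\mathbb H$. The map $D=\frac12(D_{K_0}^M+D_K^M)$ satisfies $D(Mr+\pi)=r$. Choose $d$ with $\Pi\mathbb Cd=Nr+\pi$. Then $\mathcal A(D)d=\mathbb C(d-r)$ by (5.3), and Lemma 5.1 gives (8.2). □

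## 9. Two examples

We show that H-stationarity does not imply componentwise C-stationarity, and that it is strictly stronger than the system based on (8.4).

Let $\mathbb C=\mathbb H=I$, and let $\mathbb Q$ be the trace-free matrices. With the unit vectors $\mathbf e_i$ of $\mathbb R^3$, put $n_i=(\mathbf e_i\otimes\mathbf e_3+\mathbf e_3\otimes\mathbf e_i)/\sqrt2$ for $i=1,2$. Complete these to an orthonormal basis $n_1,\dots,n_5$ of $\mathbb Q$, write $q_i=q:n_i$, and take $\psi(p)=\sum_i|p_i|$. The elastic domain is the cube $|\varrho_i|\le1$.

At $e_0=n_1+n_2$ we have $p=0$, $\varrho=e_0$, $K=\operatorname{cone}(n_1,n_2)$ and
$$\mathcal T(e_0)=\big\{I-\tfrac12(s_1n_1\otimes n_1+s_2n_2\otimes n_2):s_1,s_2\in\{0,1\}\big\}.$$
C-stationarity in the sense of Scheel and Scholtes [2000], imposed pointwise on each yield constraint, requires $r_i\pi_i\ge0$ for every $i$, in addition to (8.4).

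Choose balls $\omega'\Subset\omega\Subset\Omega$. Take $u\in C_c^\infty(\Omega;\mathbb R^3)$ with $\varepsilon(u)=e_0$ on $\omega$, and $w\in C_c^\infty(\omega;\mathbb R^3)$ with $\varepsilon(w)=n_1$ on $\omega'$. Let $U_{ad}=U=L^2(\Omega;\mathbb R^3)$, and let $B$ be the embedding into $V'$. For a constant self-adjoint $\Theta$ with range in $\operatorname{span}(n_1,n_2)$, put $A=I-\Theta\Pi$ and
$$z=w,\qquad\ell_0=F(u)-Bz,\qquad\Phi=\tfrac12\|\cdot-u_d\|_{L^2}^2,\qquad u_d=u-\operatorname{div}(A\varepsilon(w)).$$
Then $u$ is the state of $z$. Conditions (1.3c) and (8.1) hold with $r=\Theta\Pi\varepsilon(w)$ and $\pi=\Pi\varepsilon(w)-2r$.

No other multipliers $(w',r',\pi')$ can satisfy (1.3c), (8.1) and (8.4). Indeed, (1.3c) forces $w'=w$. From $\pi'=\Pi\varepsilon(w)-2r'$ and $r':\pi'\ge0$ we get $r'=0$ outside the support of $w$. On $\omega$ we have $r'\in\operatorname{span}(n_1,n_2)$. By (8.1), $\operatorname{div}(r'-r)=0$, and the first two rows of this equation read $\partial_3(r_i'-r_i)=0$. Compact support gives $r'=r$.

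In both examples we write $n_\pm=(n_1\pm n_2)/\sqrt2$.

**Example 9.1 (No smoothing guarantees componentwise C-stationarity).** Laminate the tangents with $s_1=s_2=0$ and $s_1=s_2=1$ in equal parts, with normal $\xi=(\mathbf e_1+\mathbf e_2)/\sqrt2$. We have $n_+\in\mathbb S_\xi$ and $n_-\xi=0$. By (H5), the laminate multiplies $n_+$ by the harmonic mean $2/3$ and $n_-$ by the arithmetic mean $3/4$. It is the identity on their orthogonal complement. Hence
$$\Theta=\tfrac13n_+\otimes n_++\tfrac14n_-\otimes n_-$$
is admissible at $e_0$, and with this choice $z$ is H-stationary. On $\omega'$, however,
$$r=\tfrac7{24}n_1+\tfrac1{24}n_2,\qquad\pi=\tfrac5{12}n_1-\tfrac1{12}n_2,\qquad r_2\pi_2<0.$$
So $z$ is not componentwise C-stationary. By Theorem 1.2(c), for every smoothing it is nevertheless a limit of controls $z_\gamma$ with $\nabla\mathcal J_\gamma(z_\gamma)\to0$.

**Example 9.2 (Rounding the edges creates further limits).** Take $\Theta=\frac12n_+\otimes n_+$. Then (8.4) holds, and on $\omega'$
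$$r=\tfrac14(n_1+n_2),\qquad\pi=\tfrac12(n_1-n_2),\qquad r:\pi=0.$$

Suppose that $z$ were H-stationary. By uniqueness of the multipliers, some $A'\in G(\mathcal T(e_0))$ would satisfy $\sigma:=A'n_1=n_1-r$. Let $A_k\xrightarrow{H}A'$ on $\omega_1$, with values in $\mathcal T(e_0)$. Let $v_k$ solve $\operatorname{div}(A_k\varepsilon(v_k))=0$ with boundary values $n_1x$. Put
$$\sigma^k=A_k\varepsilon(v_k),\qquad r^k=\varepsilon(v_k)-\sigma^k,\qquad\pi^k=\Pi\sigma^k-r^k.$$
By (H3), these fields converge weakly to $\sigma$, $r$ and $\pi$. The form of $\mathcal T(e_0)$ gives $r_i^k\pi_i^k=0$ for all $i$. Hence
$$\int_{\omega_1}|\sigma^k|^2+|r^k|^2\,dx=\int_{\omega_1}\sigma^k:\varepsilon(v_k)\,dx=\int_{\omega_1}\sigma^k:n_1\,dx\to\sigma:n_1=|\sigma|^2+|r|^2,$$
where the last equality uses $r:\pi=0$. The convergence is therefore strong, which forces $r_1\pi_1=0$. But $r_1\pi_1=1/8$. So $z$ is not H-stationary.

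Now replace the cube by the smooth convex sets $Z_m=\{\varrho:\sum_i\varrho_i^{2m}\le1\}$. The resulting laws
$$b^m(e)=e-\tfrac12\big(\Pi e-\operatorname{proj}_{Z_m}\Pi e\big)$$
converge to $b$. With $\lambda_m=2^{-1/(2m)}$, the point $\lambda_me_0$ lies on $\partial Z_m$, where the normal is $n_+$. As this point is approached from outside, the derivative of the projection tends to $I-n_+\otimes n_+$. Thus $A$ is a limiting tangent of $b^m$ at $\lambda_me_0$.

Apply Lemma 6.2 to the laminate smoothing $b_\gamma^m$ of $b^m$, at the state $\lambda_mu$, with a selection equal to $A$ on $\omega$. We obtain $\gamma(m)\ge m$ and $u_m\to u$ such that $\tilde b_m=b^m_{\gamma(m)}$ satisfies $\tilde b_m'(\varepsilon(u_m))\varepsilon(w)\to A\varepsilon(w)$ in $L^2$. By (5.6), the sequence $\tilde b_m$ is a smoothing of $b$, and $(z,u_m,w)$ are approximate solutions for it. The limit set of this smoothing is therefore strictly larger than that of (5.5).
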